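# On a Short Proof of Freund's Error Bounds for Shifted Hermitian Matrices

Claude

*Autonomous unpublished manuscript*

**Summary.** We give a short, self-contained proof of Freund's error bounds for the minimal residual, minimal error and Galerkin methods for $A=T+i\sigma I$. Here $T$ is Hermitian with spectrum in $[\alpha,\beta]$, $\sigma$ is real, and $0\notin[\alpha+i\sigma,\beta+i\sigma]$. The minimal residual bound and the Galerkin bound, which requires $\alpha>0$, both come from one lemma whose proof is the triangle inequality. The minimal error bound comes from a product formula for $\cosh$. All of Freund's constants are recovered, and the Galerkin constant is improved if $\sigma\ne0$. His theorem on the optimal polynomial preconditioner follows.

*Subject Classification:* AMS(MOS): 65F10, 41A50.

## 1. Introduction

For a Hermitian positive definite system $Ax=b$, the convergence of the conjugate gradient method is estimated with a normalized Chebyshev polynomial. For matrices

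$$A=T+i\sigma I,\qquad T=T^H,\quad \sigma\in\mathbb R, \tag{1}$$

the normalization point is complex, and the Galerkin iterates lose their usual minimization property. Freund [3, Theorem 4] overcame both difficulties and obtained error bounds for three conjugate gradient type methods. From these he deduced the optimality of a Chebyshev preconditioner [3, Theorem 6].

His proof has three separate parts. For the minimal residual method, he evaluates the norm of a polynomial found by Fischer and Freund [2]. For the minimal error method, he solves a $2\times2$ linear system for a combination of two Chebyshev polynomials. Both calculations are left to the reader. For the Galerkin method, he compares three moments of the error by means of the Cauchy–Schwarz and Kantorovich inequalities.

We know of no different proof of the whole theorem, but there is closely related work. Opfer and Schober [5] studied optimal residual polynomials of degree one, including the case of a complex line segment. McLean and Thomée [4, Lemma 2.1] treat that case by calculus. For positive definite $T$ they also prove a Galerkin bound, with a different norm and constant. In the Hermitian positive definite case, Chen and Persson [1, Theorem 5] derive near-optimality factors of the form $(1-\delta^2)^{-1/2}$ from the Pythagorean theorem and the choice of one scalar. Our Galerkin argument is a complex counterpart of theirs.

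In this note, we show that the first and third parts of Freund's theorem reduce to the same problem of degree one, and that the triangle inequality supplies the estimate needed for it (Lemma 1). This removes the norm evaluation, the moments and the Kantorovich inequality. In the second part the gain is more modest: a single identity replaces the linear system. The polynomials obtained for the first two parts are those of [2,3]; our contribution is their derivation. No result from the references is used in the proofs.

Section 2 recalls the three methods. Section 3 proves the error bounds, and Section 4 treats preconditioning.

We write $(x,y)=y^Hx$ and $\|x\|=(x,x)^{1/2}$. For positive definite $T$, we set $(x,y)_T=(Tx,y)$, with norm $\|x\|_T$. The complex polynomials of degree at most $k$ form the space $\Pi_k$, and $\|p\|_\infty$ is the maximum of $|p|$ on $[-1,1]$. The Chebyshev polynomials are defined by $T_k(\cosh\zeta)=\cosh k\zeta$. They are real and map $[-1,1]$ into itself.

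## 2. The three methods

Let $A$ be as in (1). Throughout, we assume that the eigenvalues of $T$ lie in $[\alpha,\beta]$, where $\alpha<\beta$, and that

$$0\notin S:=[\alpha+i\sigma,\beta+i\sigma]. \tag{2}$$

This covers both cases admitted in [3], namely $\sigma\neq0$, and $\sigma=0<\alpha$. Given $x_0$, put

$$x_\star=A^{-1}b,\quad e_0=x_\star-x_0,\quad r_0=Ae_0,\quad K_k=\operatorname{span}\{r_0,Ar_0,\dots,A^{k-1}r_0\}.$$

For $k\ge1$, the iterates are defined as follows.

- The minimal residual iterate $x_k^{MR}$ minimizes $\|b-Ax\|$ over $x_0+K_k$.
- The minimal error iterate $x_k^{ME}$ minimizes $\|x_\star-x\|$ over $x_0+A^HK_k$.
- The Galerkin iterate $x_k^{GAL}\in x_0+K_k$ satisfies $b-Ax_k^{GAL}\perp K_k$.

The Galerkin iterate exists and is unique, because $(Ay,y)$ lies in $S$, and so is nonzero, for every unit vector $y$.

## 3. Error bounds

Set

$$Z=\frac{(\beta+\alpha)I-2T}{\beta-\alpha},\qquad a=\frac{\beta+\alpha+2i\sigma}{\beta-\alpha}.$$

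Then $Z$ is Hermitian with spectrum in $[-1,1]$, and

$$A=\tfrac{\beta-\alpha}{2}(aI-Z),\qquad A^H=\tfrac{\beta-\alpha}{2}(\bar aI-Z).$$

Hence the errors $x_\star-x$ for $x\in x_0+K_k$ and for $x\in x_0+A^HK_k$ are exactly the vectors $p(Z)e_0$ with, respectively,

$$p(z)=1-(z-a)g(z),\qquad g\in\Pi_{k-1}, \tag{3}$$

$$p(z)=1-(z-a)(z-\bar a)g(z),\qquad g\in\Pi_{k-1}. \tag{4}$$

The corresponding residuals are $p(Z)r_0$. As in [3], let $E_k(a)$ and $E^{(r)}_{k+1}(a)$ be the minima of $\|p\|_\infty$ over (3) and (4), respectively.

By (2), $a\notin[-1,1]$, so we can write

$$a=\cosh(t+i\psi),\qquad t>0,\quad\psi\in\mathbb R,\qquad R:=e^t.$$

For fixed $R$, these points form an ellipse $\mathcal E_R$ with foci $\pm1$ and major axis $R+1/R$. The point $T_k(a)=\cosh(kt+ik\psi)$ lies on $\mathcal E_{R^k}$, so its distances to the foci satisfy

$$|T_k(a)+1|+|T_k(a)-1|=R^k+R^{-k}. \tag{5}$$

For $k=1$, this is the equation that defines $R$ in [3]:

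$$\frac12\Big(R+\frac1R\Big)=\frac{\sqrt{\beta^2+\sigma^2}+\sqrt{\alpha^2+\sigma^2}}{\beta-\alpha}. \tag{6}$$

**Lemma 1.** *Let $u,v,w\in\mathbb C$, with $w$ outside the segment $[u,v]$. There is $\ell\in\Pi_1$ such that $\ell(w)=1$ and*

$$|\ell(z)|\le\frac{|u-v|}{|w-u|+|w-v|}\qquad\text{for all } z\in[u,v].$$

*Proof.* Take

$$\ell(z)=\frac{1}{|w-u|+|w-v|}\left(|w-u|\,\frac{z-u}{w-u}+|w-v|\,\frac{z-v}{w-v}\right).$$

Then $\ell(w)=1$. On the segment, the expression in parentheses has modulus at most $|z-u|+|z-v|=|u-v|$. ∎

Next, put $b_j=\sinh jt=\frac12(R^j-R^{-j})$ and $f_j=\sin(j\psi)/\sin\psi$, extended by continuity to $\sin\psi=0$.

**Proposition 1.** *For $a=\cosh(t+i\psi)$, $t>0$, and $k\ge1$,*

$$E_k(a)\le\frac{2}{R^k+R^{-k}}, \tag{7}$$

$$E^{(r)}_{k+1}(a)\le B^{(r)}_{k+1}(a):=2\,\frac{b_k|f_k|+b_{k+1}|f_{k+1}|}{b_{2k+1}+b_1f_{2k+1}}. \tag{8}$$

*Proof.* Apply Lemma 1 with $[u,v]=[-1,1]$ and $w=T_k(a)$. The polynomial $p=\ell\circ T_k$ has the form (3), and (5) gives (7).

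For (8), set

$$q=b_{k+1}f_{k+1}T_k-b_kf_kT_{k+1},\qquad N=\tfrac12(b_{2k+1}+b_1f_{2k+1}).$$

Here $N>0$, since $b_m>mb_1$ and $|f_m|\le m$ for $m\geq2$. Using $\operatorname{Im}T_j(a)=b_jf_j\sin\psi$ and $2\cosh X\cosh Y=\cosh(X+Y)+\cosh(X-Y)$, we find

$$\begin{aligned}
q(a)\sin\psi&=\operatorname{Im}\big(T_{k+1}(a)\overline{T_k(a)}\big)\\
&=\tfrac12\operatorname{Im}\big[\cosh((2k+1)t+i\psi)+\cosh(t+i(2k+1)\psi)\big]=N\sin\psi .
\end{aligned}$$

If $\sin\psi\ne0$, the real polynomial $q-N$ thus vanishes at the nonreal point $a$, so it is divisible by $(z-a)(z-\bar a)$. The remainder in this division is continuous in $\psi$, so it vanishes for all $\psi$. Hence $q/N$ has the form (4), and $\|q/N\|_\infty\le B^{(r)}_{k+1}(a)$ by the triangle inequality. ∎

We can now prove the main result. It is [3, Theorem 4], with an additional, sharper bound in part c).

**Theorem 1.** *Under the assumptions of Section 2, the following hold for all $k\ge1$.*

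*a)*
$$\frac{\|b-Ax_k^{MR}\|}{\|b-Ax_0\|}\le E_k(a)\le\frac{2}{R^k+R^{-k}}.$$

*b)*
$$\frac{\|x_\star-x_k^{ME}\|}{\|x_\star-x_0\|}\le E^{(r)}_{k+1}(a)\le B^{(r)}_{k+1}(a).$$

*c) Suppose that $\alpha>0$, and put*

$$\kappa=\frac\beta\alpha,\qquad\delta=\frac{|\sigma|(\beta-\alpha)}{\beta|\alpha+i\sigma|+\alpha|\beta+i\sigma|}<1 .$$

*Then*

$$\frac{\|x_\star-x_k^{GAL}\|_T}{\|x_\star-x_0\|_T}\le\frac{E_k(a)}{\sqrt{1-\delta^2}}\le\sqrt{1+\frac{\sigma^2(\sqrt\kappa-1/\sqrt\kappa)^2}{4\sigma^2+\alpha^2(\sqrt\kappa+1/\sqrt\kappa)^2}}\;\frac{2}{R^k+R^{-k}}. \tag{9}$$

Here and below, the trivial case $x_0=x_\star$ is excluded. The condition $\alpha>0$ is the positive definiteness hypothesis of [3], in the form needed there to define $\sqrt\kappa$.

*Proof.* Expansion in orthonormal eigenvectors of $T$ gives, for any function $h$ on $[\alpha,\beta]$,

$$\|h(T)y\|\le\sup_{[\alpha,\beta]}|h|\;\|y\|, \tag{10}$$

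and the same in the $T$-norm if $\alpha>0$. In particular, $p(Z)$ has norm at most $\|p\|_\infty$. Parts a) and b) now follow from (3), (4) and Proposition 1.

For c), the eigenvalues of $T^{-1}A=I+i\sigma T^{-1}$ lie on the segment from $u=1+i\sigma/\alpha$ to $v=1+i\sigma/\beta$. Lemma 1 with $w=0$ provides $\ell(z)=1-\omega z$ with

$$|\ell|\le\frac{|u-v|}{|u|+|v|}=\delta\quad\text{on }[u,v].$$

Put $e=x_\star-x_k^{GAL}$ and $y=\omega T^{-1}Ae$. By (10), $\|e-y\|_T\le\delta\|e\|_T$.

Let $d=p(Z)e_0$, where $p$ attains $E_k(a)$. Then $e-d\in K_k$, so the Galerkin condition gives $(y,e-d)_T=\omega(Ae,e-d)=0$. Therefore

$$(1-\delta^2)\|e\|_T^2\le\|e\|_T^2-\|e-y\|_T^2=\|d\|_T^2-\|d-y\|_T^2\le E_k(a)^2\|e_0\|_T^2. \tag{11}$$

This is the first inequality in (9). For the second, replace $|\beta+i\sigma|$ in the definition of $\delta$ by the smaller number $|\alpha+i\sigma|$. This yields

$$\frac1{1-\delta^2}\le\left(1-\frac{\sigma^2(\beta-\alpha)^2}{(\alpha^2+\sigma^2)(\beta+\alpha)^2}\right)^{-1}=1+\frac{\sigma^2(\beta-\alpha)^2}{4\alpha\beta\sigma^2+\alpha^2(\beta+\alpha)^2}. \tag{12}$$

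Divide the last numerator and denominator by $\alpha\beta$, and use (7). ∎

*Remark 1.* The inequality in (12) is strict if $\sigma\ne0$. This step serves only to recover the constant printed in [3].

*Remark 2.* Freund [3, Remark 8] notes the lack of satisfactory Galerkin bounds for general $T$. The argument leading to (11) gives one. Use the Euclidean inner product, take $y=\omega Ae$, and apply Lemma 1 with $[u,v]=S$ and $w=0$. By (6), $\delta$ is replaced by $2/(R+1/R)$. Hence, under the assumptions of Section 2 alone,

$$\frac{\|x_\star-x_k^{GAL}\|}{\|x_\star-x_0\|}\le\frac{R^2+1}{R^2-1}\;\frac{2}{R^k+R^{-k}}.$$

For $\sigma=0<\alpha$, the first factor equals $\frac12(\sqrt\kappa+1/\sqrt\kappa)$, the constant of [1, Remark 3].

*Remark 3.* Bernstein's classical argument shows that the rate in (7) is the right one. Let $p$ attain $E_k(a)$. The polynomial $G(\xi)=\xi^kp\big(\frac12(\xi+1/\xi)\big)$ has modulus $R^{-k}$ at $e^{-t-i\psi}$. It is nonconstant, since $G(\xi)=\xi^{2k}G(1/\xi)$. The maximum principle on the unit disk gives $R^{-k}<E_k(a)$.

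## 4. Polynomial preconditioning

Fix $l\ge2$, and consider polynomials $s\in\Pi_{l-1}$ for which $\tilde A=s(A)A$ again has the form (1). The preconditioned MR method is applied to $\tilde Ay=r_0$ with $y_0=0$, and it returns $x_k=x_0+s(A)y_k$. The preconditioned ME method is applied to $\tilde Ax=s(A)b$, starting from $x_0$.

Following [3], we call $s$ *optimal* for these two methods if their respective iterates satisfy

$$\frac{\|b-Ax_k\|}{\|b-Ax_0\|}\le\frac{2}{R^{kl}+R^{-kl}},\qquad\frac{\|x_\star-x_k\|}{\|x_\star-x_0\|}\le E^{(r)}_{k+1}(\tilde a) \tag{13}$$

for some $\tilde a\in\mathcal E_{R^l}$ and all $k\ge1$. The next result is [3, Theorem 6].

**Theorem 2.** *Under the assumptions of Section 2,*

$$s(\lambda)=\frac1\lambda\left[T_l\Big(\frac{2\lambda}{\beta-\alpha}-a\Big)-T_l(-a)\right]$$

*is an optimal polynomial preconditioner, in the sense of (13), for the MR and ME methods.*

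*Proof.* The bracket vanishes at $\lambda=0$, so $s\in\Pi_{l-1}$. Moreover,

$$\tilde A=T_l(-Z)+\tilde aI,\qquad\tilde a:=-T_l(-a)\in\mathcal E_{R^l}.$$

The matrix $T_l(-Z)$ is Hermitian with spectrum in $[-1,1]$, and $\tilde a\notin[-1,1]$. Thus $\tilde A$ satisfies the assumptions of Section 2 with the segment $[\tilde a-1,\tilde a+1]$. The parameters $a$ and $R$ become $\tilde a$ and $R^l$.

The MR residuals satisfy $r_0-\tilde Ay_k=b-Ax_k$, and the system $\tilde Ax=s(A)b$ has the solution $x_\star$. Hence parts a) and b) of Theorem 1, applied to $\tilde A$, give (13). ∎
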